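# The K-User Interference Channel: The Exact Gaussian Strong Interference Regime for All Gains and Almost All Powers

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **When is it optimal for each receiver of a K-user interference channel to decode every message that reaches it? We give a necessary and sufficient condition for real scalar Gaussian channels. It covers every gain matrix and all powers outside finitely many explicit hyperplanes, and it has no exceptions for three users. We also determine all gain matrices for which this decoding is optimal at every power. When all normalized cross gains exceed one in magnitude, these are exactly the cyclic matrices found by Farsani. For binary linear deterministic channels we give a necessary and sufficient condition with no exceptions. For general discrete channels we give a sufficient condition that contains Farsani's.**

***Index Terms:*** **multi-user interference channels, strong interference regime, capacity region, interference alignment.**

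## I. INTRODUCTION

The capacity region of the Classical Interference Channel (CIC) is known only in special regimes. In the strong interference regime, it is optimal for each receiver to decode all the messages that reach it. For two users, the Gaussian case was settled by Sato [3] and by Han and Kobayashi [4], and Costa and El Gamal [5] gave the discrete counterpart. El Gamal and Kim [6] asked for an extension to more users.

Farsani [1], [2] answered with $K$ cyclic mutual information inequalities [1, (48)]. Consider the Gaussian channel

$$Y_j=\sum_{k=1}^K a_{jk}X_k+Z_j,\qquad a_{jj}=1, \tag{1}$$

with real gains, unit noise variances and powers $P_k>0$. His explicit conditions [1, (50)] read, with indices modulo $K$,

$$a_{jl}=a_{j,j-1}\,a_{j-1,l}\quad(l\ne j),\qquad |a_{j,j-1}|\ge1. \tag{2}$$

Other sufficient conditions cover mixed strong and very strong interference [7], [8], cyclic networks [9] and certain deterministic channels [10]. Sum-rate results for related decoding schemes appear in [11]. For three users, Cadambe and Jafar [12] showed that one product identity of the kind in (2) leaves a single degree of freedom. In the opposite direction, lattice and coset codes beat joint decoding on particular channels [13]–[15]. To our knowledge, none of these works locates the boundary of the regime for $K\ge3$.

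This paper locates it. Call a sequence $(k_1,\dots,k_m)$ of distinct users a *chain*, with *head* $k_1$, if

$$|a_{k_sk_t}|\ge1\quad(s<t),\qquad a_{k_rk_t}=a_{k_rk_s}\,a_{k_sk_t}\quad(r<s<t). \tag{3}$$

A chain on a set $S$ with head $j$ gives the outer bound $\sum_{k\in S}R_k\le\frac12\log(1+\sum_{k\in S}a_{jk}^2P_k)$. Our results are as follows.

- For every gain matrix, and all powers outside finitely many hyperplanes, joint decoding achieves the capacity region **if and only if** the chain bounds imply all the joint decoding constraints (Theorem 3). For $K=3$ no powers are excluded (Theorem 2).
- We find all gain matrices for which joint decoding is optimal at every power (Theorem 4). If $|a_{jk}|>1$ for all $j\ne k$, they are exactly the matrices (2), up to relabeling (Corollary 2).
- At fixed powers the regime is much larger than the $K$-parameter family (2). It contains a family with $(K-1)(K+2)/2$ parameters in which all $2^K-1$ partial-sum bounds are irredundant.
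- We characterize the regime for all binary linear deterministic channels (Theorem 1), and we extend the sufficient condition of [1] for general discrete channels (Theorem 5).

The sufficiency arguments build on [1]–[4]. The main contribution is necessity, which requires a code that beats joint decoding whenever the condition fails. We do not prove necessity on the excluded hyperplanes for $K\ge4$, or for general discrete channels.

Logarithms are natural, and $R(S)=\sum_{k\in S}R_k$. Let $N_j$ consist of $j$ and all transmitters on which the law of $Y_j$ depends. For an input law $p=P_Q\prod_kP_{X_k|Q}$, put $c_p(j,S)=I(X_S;Y_j|X_{S^c},Q)$ and

$$\mathcal J(p)=\{R\ge0:\ R(S)\le c_p(j,S)\ \text{ for all } j \text{ and } S\subseteq N_j\}. \tag{4}$$

The joint decoding region $\mathcal J$ is the closure of $\bigcup_p\mathcal J(p)$. It lies in the capacity region $\mathcal C$. Following [2], the channel has *strong interference* if $\mathcal C=\mathcal J$.

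In two models a single *reference input* maximizes all the $c_p(j,S)$, and we then drop $p$. For (1) it is the full-power Gaussian input, and

$$c(j,S)=\tfrac12\log\Big(1+\sum_{k\in S}g_{jk}P_k\Big),\qquad g_{jk}=a_{jk}^2.$$

For the *binary linear* channel $Y_j=\sum_k\mathsf H_{jk}X_k$, with vectors and matrices over $\mathbb F_2$, it is the uniform input, and $c(j,S)=\operatorname{rank}[\mathsf H_{jk}]_{k\in S}\cdot\log2$.

Section II proves the lemmas. Section III treats the binary linear channel, where the mechanism appears without noise. Sections IV and V treat three users and $K$ users.

## II. NEW LEMMAS

We first identify constraints that no code can violate. The *forced* pairs $(j,S)$ form the smallest family that contains every $(j,\emptyset)$ and is closed under two rules.

**(E) Emulation.** Let $k\in A\subseteq S$, and let $(j,S\setminus\{k\})$ be forced. Suppose that one kernel $\kappa$ satisfies, for all $x$ and $x'$,

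$$\mathbb P(y_k|x_A,x'_{S\setminus A},x_{S^c})=\sum_{y_j}\mathbb P(y_j|x_A,x_{S\setminus A},x_{S^c})\,\kappa(y_k|y_j,x'_{S\setminus A},x_{S^c}). \tag{5}$$

Then $(j,S)$ is forced. For Gaussian channels the sum is an integral. Condition (5) always holds when $k=j$ and $A=S$.

**(M) More capable receiver** (discrete channels). Let $(i,S)$ be forced. Suppose that $I(X_S;Y_i|X_{S^c})\le I(X_S;Y_j|X_{S^c})$ for all laws $P_{X_S}\prod_{l\notin S}P_{X_l}$. Then $(j,S)$ is forced.

Rule (M) is the step used in [1]. Rule (E) with $A=S$ is the argument of [3], [4].

***Lemma 1)*** *Consider length-$n$ codes of rates $R$, with messages $M_1,\dots,M_K$ and vanishing error probability. If $(j,S)$ is forced, then $H(M_S|Y_j^n,M_{S^c})=o(n)$. Hence $R(S)\le c_{p_n}(j,S)+o(1)$, where $p_n$ is the input law at a uniformly chosen time $Q$.*

*Proof of Lemma 1)* We check that each rule preserves the first assertion.

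For (E), give $M_{S^c}$ to receiver $j$. It draws fresh messages $M'_{S\setminus A}$, encodes them, and applies $\kappa$ letter by letter. By (5), the result is distributed as the output of receiver $k$ for the messages $(M_A,M'_{S\setminus A},M_{S^c})$. Decoder $k$ therefore recovers $M_k$, and Fano's inequality gives $H(M_k|Y_j^n,M_{S^c})=o(n)$. The chain rule and the assertion for $(j,S\setminus\{k\})$ complete this case.

For (M), [1, Lemma 3] states that the assumed inequality extends to $n$-letter inputs of any joint law. Thus $I(M_S;Y_i^n|M_{S^c})\le I(M_S;Y_j^n|M_{S^c})$, as required.

Finally, $nR(S)\le I(M_S;Y_j^n|M_{S^c})+o(n)\le n\,c_{p_n}(j,S)+o(n)$, because the channel is memoryless. ■

For the Gaussian channel, define the *chain polytope*

$$\mathcal O=\{R\ge0:\ R(S)\le c(j,S)\ \text{ whenever } j \text{ heads a chain on } S\}. \tag{6}$$

***Corollary 1)*** *For the channel (1), $\mathcal J\subseteq\mathcal C\subseteq\mathcal O$.*

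*Proof of Corollary 1)* Let $(k_1,\dots,k_m)$ be a chain with head $j$, and put $S_s=\{k_s,\dots,k_m\}$. Remove the inputs outside $S_s$ from $Y_j$ and divide by $a_{jk_s}$. By (3), this leaves $\sum_{l\in S_s}a_{k_sl}X_l$ plus Gaussian noise of variance at most one. Adding noise and the known inputs emulates $Y_{k_s}$. Apply (E) for $s=m,\dots,1$, and then Lemma 1. ■

***Remark 1)*** The subsequence of a chain on a subset $A$ is again a chain. If its head is $i$ and the original head is $j$, then $g_{ik}\le g_{jk}$ for $k\in A$. So a nonnegative vector supported on a set lies in $\mathcal O$ as soon as it obeys the bounds of the chains inside that set.

The next two lemmas apply to both the Gaussian and the binary linear channel. The first isolates one offending constraint.

***Lemma 2)*** *Let $\mathcal G$ be a family of pairs containing every $(k,\{k\})$. Suppose that the constraints $R(S)\le c(j,S)$, $(j,S)\in\mathcal G$, admit a nonnegative solution outside $\mathcal J$. Then there are a set $S$, contained in some $N_i$, and a vector $R^\circ$, positive on $S$ and zero elsewhere, such that*

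$$R^\circ(S)=c^*:=\min_{i:\,S\subseteq N_i}c(i,S),\qquad R^\circ(A)<c(i,A)\quad(\emptyset\ne A\subsetneq S,\ A\subseteq N_i). \tag{7}$$

*Moreover, $(i,S)\notin\mathcal G$ for every $i$ in the bottleneck set*

$$B=\{i\in S:\ S\subseteq N_i,\ c(i,S)=c^*\}.$$

*Proof of Lemma 2)* Choose $S$ of least size such that some solution $R$ violates a constraint of $\mathcal J$ on $S$. Then $R(S)>c^*$, which proves the last assertion. Also, $R$ obeys all constraints of $\mathcal J$ on proper subsets of $S$.

Let $i$ attain $c^*$. For $k\in S$ we have $R(S\setminus\{k\})\le c(i,S\setminus\{k\})\le c^*$, so $R_k>0$. If $|S|\ge2$, then $c^*\ge c(i,\{k\})\ge R_k>0$. If $S=\{k\}$, then $i\ne k$, and $c^*>0$ because $k\in N_i$. Now restrict $R$ to $S$ and multiply it by $c^*/R(S)\in(0,1)$. ■

Keep these objects, and let the users outside $S$ send zero. A *block scheme* of length $n$ consists of independent pairs $(W_k,X_k)$, $k\in S$. Here $X_k$ is an $n$-letter input, with $\mathbb E\|X_k\|^2\le nP_k$ in the Gaussian case. Write $W=(W_k)_{k\in S}$. The *excess* of the scheme at $i\in B$ is

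$$v_i=I(W;Y_i)+\sum_{k\in S}I(X_k;Y_k|W)-nc^*. \tag{8}$$

***Lemma 3)*** *Suppose that every nonempty $B'\subseteq B$ contains a receiver $j$ with the following property: for each $\eta>0$, some block scheme has $v_j\ge\frac12$ and $v_i\ge-\eta$ for all $i\in B'$. Then some $R\in\mathcal C$ has $R(S)>c^*$. In particular, $\mathcal C\ne\mathcal J$.*

*Proof of Lemma 3)* If $B=\emptyset$, then $R^\circ$ strictly satisfies all constraints of the receivers in $S$ on nonempty subsets of $S$. So $(1+\delta)R^\circ$ is achievable for small $\delta>0$.

Let $B\ne\emptyset$. We first find one scheme with $v_i>0$ for all $i\in B$. Suppose that the convex hull of the excess vectors misses the open positive orthant. Separation then gives a nonzero $\lambda\ge0$ with $\lambda\cdot v\le0$ for every scheme. This contradicts the hypothesis for $B'=\operatorname{supp}\lambda$ and small $\eta$. Hence some finite convex combination is positive, and its weights may be taken rational. Excesses add when independent schemes are concatenated, so the desired scheme exists.

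For this scheme put $F=\min_{i\in B}I(W;Y_i)$. Append $\ell$ channel uses in which each user $k\in S$ sends its reference input and includes it in $W_k$. Regard the $n+\ell$ uses as one letter, and use superposition coding [4] with cloud centers $W_k$ and satellites $X_k$.

Receiver $i\in S$ first decodes the clouds of $S\cap N_i$ jointly. It then decodes its own satellite, treating the other satellites as noise. By the standard packing argument, user $k$ obtains $r_k+I(X_k;Y_k|W)$ nats per letter, provided that

$$r(A)\le I(W_A;Y_i|W_{S\setminus A})+\ell\,c(i,A)\qquad(i\in S,\ \emptyset\ne A\subseteq S\cap N_i). \tag{9}$$

The mutual informations here refer to the scheme before extension.

Take $r=(\ell+F/c^*)R^\circ$. For $A=S$ and $i\in B$, (9) holds by the definition of $F$. In every other case $R^\circ(A)<c(i,A)$, so (9) holds for large $\ell$. The total is

$$\ell c^*+F+\sum_kI(X_k;Y_k|W)=(n+\ell)c^*+\min_{i\in B}v_i>(n+\ell)c^*.\qquad■$$

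For Gaussian channels we obtain a positive excess from pulse-position signals. The threshold $\sqrt{2\log L}$ below is the classical one for orthogonal signaling. Such signals are also used to avoid detection in covert communication [16]. Non-Gaussian signaling on a small fraction of channel uses appears, for a different two-user question, in [17].

***Lemma 4)*** *Let $\xi,\zeta$ be independent and uniform on $\{1,\dots,L\}$. For fixed real $\alpha,\beta$, let*

$$Y=\sqrt{2\log L}\,(\alpha\,\mathbf e_\xi+\beta\,\mathbf e_\zeta)+Z,$$

*where the $\mathbf e_p$ are the unit vectors of $\mathbb R^L$ and $Z$ is independent standard Gaussian noise. As $L\to\infty$:*

*(a) If $|\alpha|,|\beta|<1$, then $I(\xi,\zeta;Y)\ge(\alpha^2+\beta^2)\log L-o(1)$.*

*(b) Let $|\alpha|>1$, and let $\beta=0$ or $|\beta|>1$. If $\alpha\ne\beta$, then $H(\xi|Y)\to0$. If $\alpha=\beta$, then $H(\{\xi,\zeta\}|Y)\to0$ for the unordered pair.*

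*Proof of Lemma 4)* Put $t=\sqrt{2\log L}$.

(a) Let $f_\alpha(y)=\exp(\alpha ty-\alpha^2t^2/2)$ and $\Lambda_\alpha=L^{-1}\sum_pf_\alpha(Y_p)$. Bound $H(\xi,\zeta|Y)$ by the cross entropy of the conditional law $f_\alpha(Y_p)f_\beta(Y_{p'})/(L^2\Lambda_\alpha\Lambda_\beta)$. This gives

$$I(\xi,\zeta;Y)\ge(\alpha^2+\beta^2)\log L+\frac{2\alpha\beta t^2}{L}-\mathbb E\log\Lambda_\alpha-\mathbb E\log\Lambda_\beta.$$

Each coordinate outside $\{\xi,\zeta\}$ has $\mathbb Ef_\alpha(Y_p)=1$. Jensen's inequality over those coordinates yields

$$\mathbb E\log\Lambda_\alpha\le\mathbb E\log\Big(1+\sum_{p\in\{\xi,\zeta\}}f_\alpha(Y_p)/L\Big).$$

The event $\xi=\zeta$ contributes $O(L^{-1}\log L)$. On its complement use $\log(1+x+y)\le(x^s+y^s)/s$ for $0<s\le1$. If $Y_p$ has mean $\mu t$ with $\mu\in\{\alpha,\beta\}$, then

$$\mathbb E\,(f_\alpha(Y_p)/L)^s=L^{s(2\alpha\mu-\alpha^2+s\alpha^2-1)}\le L^{s(\mu^2+s\alpha^2-1)}.$$

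This tends to zero for small fixed $s$. Thus $\mathbb E\log\Lambda_\alpha\le o(1)$, and the same holds for $\beta$.

(b) Choose $\theta>1$ and $\delta>0$ so that $\theta+\delta$ is below each nonzero number among $|\alpha|,|\beta|$. If $\alpha\ne\beta$, also require $2\delta<|\alpha-\beta|$. Outside an event of probability at most $L^{-1}+2L^{1-\theta^2}+4L^{-\delta^2}$, we have $\xi\ne\zeta$, all $|Z_p|\le\theta t$, and $|Z_\xi|,|Z_\zeta|\le\delta t$.

The coordinates with $|Y_p|>\theta t$ are then exactly the positions of the nonzero pulses. If $\alpha\ne\beta$, then $\xi$ is the only one whose value is within $\delta t$ of $\alpha t$. The error probability is polynomially small in $L$, so Fano's inequality proves (b). ■

The last lemma contains the main construction. Interfering pulses reach a bottleneck receiver with equal heights, so that receiver need not learn who sent which pulse. For special gain matrices the intended receivers confuse some of these pulses too. Parity checks linking several users remove that confusion at a cost smaller than the saving.

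***Lemma 5)*** *In (1), let every nonzero gain have magnitude at least one, and suppose $\mathcal O\ne\mathcal J$. Take $S,R^\circ,c^*,B$ from Lemma 2 applied to the chain bounds, and put $\Gamma=e^{2c^*}$.*

*(a) If $B\ne\emptyset$, then $|S|\ge3$ and*

$$g_{ik}(1+P_k)<\Gamma\qquad(i\in B,\ k\in S). \tag{10}$$

*(b) Suppose that every nonempty $B'\subseteq B$ contains a receiver $j$ for which some number $\nu$ satisfies*

$$g_{jk}<\nu<\Gamma\,g_{jk}/g_{ik}\qquad(k\in S\setminus\{j\},\ i\in B'). \tag{11}$$

*Then some $R\in\mathcal C$ has $R(S)>c^*$.*

*Proof of Lemma 5)* (a) If $|S|\le2$, each $i\in B$ would head a chain on $S$, contrary to Lemma 2. Adding the inequalities (7) for $(k,\{k\})$ and $(i,S\setminus\{k\})$ gives $\Gamma<(1+P_k)(\Gamma-g_{ik}P_k)$. This is (10).

(b) Fix $B'$, $j$ and $\nu$. We verify the hypothesis of Lemma 3.

*Step 1: Choice of users.* There is a set $T\subseteq S\setminus\{j\}$ with $|T|\ge2$ such that

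$$\text{for each }k\in T,\text{ the ratios }a_{kl}/a_{jl},\ l\in T,\text{ are not all equal.} \tag{12}$$

Otherwise, start from $S\setminus\{j\}$ and repeatedly remove a user $k$ whose ratios on the current set are constant. The constant is $1/a_{jk}$, so $a_{kl}=a_{jl}/a_{jk}\ne0$ for every $l$ removed later. Then $j$, followed by the users in order of removal, is a chain on $S$. This contradicts Lemma 2. Relabel the users so that $T=\{1,\dots,m\}$.

*Step 2: The scheme.* Fix an integer $d\ge1$ and put $q=\lceil\sqrt d\rceil$. Let $L$ be a multiple of $2^{d+q}$, and let $\phi:\{1,\dots,L\}\to\mathbb F_2^{d+q}$ take each value equally often. All $o(1)$ terms refer to $L\to\infty$ with $d$ fixed.

The block has length $n=(m-1)dL$. It is divided into slots $(e,s)$ of length $L$, where $1\le e<m$ and $1\le s\le d$. In slot $(e,s)$, user $e$ sends a pulse at position $\xi_{e,s}$, and user $e+1$ sends one at position $\zeta_{e,s}$. All positions are independent and uniform. Each pulse of user $k$ has height $\sqrt{2\nu\log L}/a_{jk}$.

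Let $V_k$ be the resulting pulse train, with $V_k=0$ for $k\in S\setminus T$. Its energy $E_k$ is deterministic and is $O(\log L)$. For $1<k<m$ define the parity check

$$U_k=\sum_{s=1}^d\phi(\zeta_{k-1,s})+\sum_{s=1}^d\phi(\xi_{k,s}),$$

and put $U_k=0$ for all other users. This is a binning of $V_k$ in the sense of Slepian and Wolf [18]. For large $L$, set

$$X_k=G_k+V_k,\qquad W_k=(G_k,U_k),$$

with independent $G_k\sim\mathcal N(0,(P_k-E_k/n)I_n)$. The power constraints hold.

Write $\tilde Y_i=\sum_ka_{ik}V_k+Z_i$. Then $I(W;Y_i)=I(G,V;Y_i)-I(V;\tilde Y_i|U)$ and $I(X_k;Y_k|W)=I(V_k;\tilde Y_k|U)$. Independence of the users gives $\sum_kH(V_k|U)=H(V|U)$. Therefore

$$v_i=\big[I(G,V;Y_i)-nc^*\big]+H(V|\tilde Y_i,U)-\sum_{k\in T}H(V_k|\tilde Y_k,U). \tag{13}$$

*Step 3: The first term.* Let $i\in B'$ and $E=\sum_kg_{ik}E_k$. Then

$$I(G;Y_i|V)=\frac n2\log\Big(\Gamma-\frac En\Big)=nc^*-\frac{E}{2\Gamma}-o(1).$$

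In $Y_i$, the pulses are observed in white Gaussian noise of variance at most $\Gamma$. Raising this variance to $\Gamma$ cannot increase $I(V;Y_i)$. In the normalization of Lemma 4, the squared heights are then $\nu g_{ik}/(\Gamma g_{jk})$, which are below one by (11). Summing Lemma 4(a) over the independent slots gives $I(V;Y_i)\ge E/(2\Gamma)-o(1)$. So the bracket in (13) is at least $-o(1)$.

*Step 4: The second term.* This term is nonnegative for every $i$. At receiver $j$ all pulses have the same height. Hence $\tilde Y_j$ depends on $V$ only through the unordered pairs $\{\xi_{e,s},\zeta_{e,s}\}$, and

$$\begin{aligned}H(V|\tilde Y_j,U)&\ge(m-1)d\,(1-1/L)\log2-H(U)\\&\ge\big(d-(m-2)q\big)\log2-o(1).\end{aligned} \tag{14}$$

*Step 5: The third term.* Fix $k\in T$ and put $\rho_l=a_{kl}/a_{jl}$. At receiver $k$, the pulses of user $l$ have normalized height $\sqrt\nu\rho_l$. This is either zero or larger than one in magnitude, by (11) and the assumption on the gains. Also $\rho_k\ne0$.

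Let $[u,w]$ be the maximal interval of indices containing $k$ on which $\rho_l=\rho_k$. By (12), it is not all of $T$. The scheme is symmetric under reversal of the order of $T$, so assume $u>1$. Let $\Theta$ consist of:

- the positions $\zeta_{u-1,s}$;
- the unordered pairs in the slots $(e,s)$ with $u\le e<w$;
- the positions $\xi_{w,s}$, if $w<m$.

Lemma 4(b) gives $H(\Theta|\tilde Y_k)=o(1)$.

Let $\mathcal E$ be the event that, for each $e$ with $u\le e<w$, the $d$ vectors $\phi(\xi_{e,s})+\phi(\zeta_{e,s})$ are linearly independent. This event is determined by $\Theta$. The vectors are independent and uniform in $\mathbb F_2^{d+q}$, so $\mathbb P(\mathcal E^c)\le m2^{-q}$.

On $\mathcal E$, the pair $(\Theta,U)$ determines $V_u,\dots,V_w$. To see this, proceed through $e=u,\dots,w-1$. Since $1<e<m$, the known positions $\zeta_{e-1,s}$ and the check $U_e$ give $\sum_s\phi(\xi_{e,s})$. By linear independence, the $2^d$ orderings of the unordered pairs give distinct values of this sum. Hence all $\xi_{e,s}$ and $\zeta_{e,s}$ are determined.

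Off $\mathcal E$, at most $md$ ordering bits remain unknown. Consequently

$$H(V_k|\tilde Y_k,U)\le m^2d\,2^{-q}\log2+o(1). \tag{15}$$

As $d\to\infty$, the main term of (14) tends to infinity and that of (15) tends to zero. Choose $d$ large and then $L$ large. By (13), $v_j\ge\frac12$ and $v_i\ge-\eta$ for all $i\in B'$. Lemma 3 completes the proof. ■

## III. A RELATED SCENARIO: THE BINARY LINEAR CIC

Before turning to the Gaussian theorems, we treat the channel $Y_j=\sum_k\mathsf H_{jk}X_k$ over $\mathbb F_2$. The number of users and the matrices are arbitrary, so the shift model of [19] is included.

Call a nonempty set $T$ *blocked at $j$* if, whenever $k\in A\subseteq T$, there are inputs $(x_l)_{l\in T}$ with

$$\sum_{l\in T}\mathsf H_{jl}x_l=0,\qquad\sum_{l\in A}\mathsf H_{kl}x_l\ne0. \tag{16}$$

Let $\mathcal G$ consist of the pairs $(j,S)$ such that no subset of $S$ is blocked at $j$.

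***Theorem 1)*** *A binary linear deterministic CIC has $\mathcal C=\mathcal J$ if and only if every $R\ge0$ satisfying $R(S)\le c(j,S)$ for all $(j,S)\in\mathcal G$ lies in $\mathcal J$.*

*Proof of Theorem 1)* Suppose that a nonempty $S$ is not blocked at $j$. Then, for some $k\in A\subseteq S$, the vector $\sum_{l\in A}\mathsf H_{kl}x_l$ is a linear function of $\sum_{l\in S}\mathsf H_{jl}x_l$. This gives (5). By induction on $|S|$, every pair in $\mathcal G$ is forced. Lemma 1 proves sufficiency.

Now suppose that the condition fails. The family $\mathcal G$ contains every $(k,\{k\})$, so Lemma 2 applies. For each $j\in B$, some $T\subseteq S$ is blocked at $j$.

Take a basis of the solutions of the first equation in (16), and let $n$ be its size. Place the basis vectors in $n$ successive channel uses, and let $D_l$ be the resulting word of user $l$. Letter by letter, $\sum_{l\in T}\mathsf H_{jl}D_l=0$. On the other hand, the word $\sum_{l\in A}\mathsf H_{kl}D_l$ is nonzero whenever $k\in A\subseteq T$. In particular, each $D_k$ is nonzero.

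Let the inputs of the users in $S$ be uniform. Put $W_k=\{X_k,X_k+D_k\}$ for $k\in T$, and $W_k=X_k$ otherwise. Given $W$, one independent uniform bit remains for each user in $T$.

Two bit patterns that differ on a set $A\ni k$ give different outputs at receiver $k$. Thus $\sum_kI(X_k;Y_k|W)=|T|\log2$. For $i\in B$ we have $H(Y_i)=nc^*$, and so

$$v_i=|T|\log2-H(Y_i|W)\ge0.$$

Complementary patterns give the same output at receiver $j$, so $v_j\ge\log2$. Lemma 3 gives $\mathcal C\ne\mathcal J$. ■

## IV. THE THREE-USER CIC

We return to the Gaussian channel, with $K=3$. Define

$$c_k=\tfrac12\log(1+P_k),\qquad c_{kl}=\min\{c(k,\{k,l\}),\ c(l,\{k,l\}),\ c_k+c_l\},$$

$$\bar c=\min\Big\{c_1+c_{23},\ c_2+c_{13},\ c_3+c_{12},\ \tfrac12(c_{12}+c_{13}+c_{23})\Big\}.$$

**The exact strong interference regime for the three-user Gaussian channel**

***Theorem 2)*** *For $K=3$, all real gains and all positive powers, $\mathcal C=\mathcal J$ if and only if $\mathcal O=\mathcal J$. If all cross gains are nonzero, this is equivalent to the following three conditions together:*

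1. *$|a_{jk}|\ge1$ for all $j\ne k$.*
2. *$c(j,\{k,l\})\ge c_{kl}$ whenever $\{j,k,l\}=\{1,2,3\}$.*
3. *The minimum $\min_jc(j,\{1,2,3\})$ is at least $\bar c$, or it is attained at a receiver $j$ with $a_{jl}=a_{jk}a_{kl}$ for some ordering $k,l$ of the other two users.*

The difficulty is that several receivers may lie in $B$ at once. The following claim handles this for any $K$.

*Claim:* In the setting of Lemma 5, if $|S|=3$, then the hypothesis of part (b) holds.

*Proof of Claim:* Suppose that (11) has no solution for any $j$ in some nonempty $B'\subseteq B$. Put $\gamma_k=\max_{i\in B'}g_{ik}$. By (10), $\gamma_k<\Gamma$. For each $j\in B'$, the two nonempty intervals $(g_{jk},\Gamma g_{jk}/\gamma_k)$, $k\in S\setminus\{j\}$, must be disjoint. So the other two users can be named $k,l$ with $g_{jk}\gamma_l\ge\Gamma g_{jl}$.

Since $g_{jk}<\Gamma$, we get $\gamma_l>g_{jl}\ge g_{ll}$. Therefore $\gamma_l$ is attained at receiver $k$. Thus

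$$k\in B',\qquad g_{jk}\,g_{kl}\ge\Gamma g_{jl}. \tag{17}$$

The map $j\mapsto k$ has no 2-cycle, since multiplying the two instances of (17) would give $g_{jk}g_{kj}\ge\Gamma^2$. It is therefore a 3-cycle. Relabel so that $S=B'=\{1,2,3\}$ and the map is $j\mapsto j+1$ modulo 3. Put

$$x_k=g_{k-1,k}/\Gamma,\qquad y_k=x_kP_k,\qquad z_k=1-x_k-y_k.$$

By (10), all these numbers lie in $(0,1)$. By (17),

$$1\le g_{j,j+2}\le\Gamma x_{j+1}x_{j+2}. \tag{18}$$

Adding the three inequalities $R^\circ(S\setminus\{k\})<c(k-1,S\setminus\{k\})$ gives

$$\Gamma(1-y_1)(1-y_2)(1-y_3)>1. \tag{19}$$

At receiver 1 we have $\Gamma=1+P_1+\Gamma y_2+g_{13}P_3$. Hence (18) and (19) imply

$$1+P_1\ge\Gamma(1-y_2-x_2y_3)=\Gamma(1-y_2)(1-y_3)+\Gamma y_3z_2>\frac1{1-y_1}+\Gamma y_3z_2.$$

Since $(1+P_1)(1-y_1)-1=P_1z_1$, this rearranges to

$$\Gamma x_3P_3z_2(1-y_1)<P_1z_1.$$

Multiply the three cyclic versions of this inequality and use (19). The result is $\Gamma^2x_1x_2x_3<1$. But (18) gives $1\le(\Gamma x_2x_3)(\Gamma x_3x_1)<\Gamma^2x_1x_2x_3$, a contradiction. ■

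*Proof of Theorem 2)* If $\mathcal O=\mathcal J$, then $\mathcal C=\mathcal J$ by Corollary 1. Suppose $\mathcal O\ne\mathcal J$. If $0<|a_{jk}|<1$ for some link, user $k$ alone achieves $c_k>c(j,\{k\})$, so $\mathcal C\ne\mathcal J$. Otherwise Lemma 5 applies. Either $B=\emptyset$, and the hypothesis of part (b) is vacuous, or $|S|=3$, and the Claim supplies it. Again $\mathcal C\ne\mathcal J$.

Now let all cross gains be nonzero. By Remark 1, the maximum of $R_k$ on $\mathcal O$ is $c_k$. So the single-rate constraints of $\mathcal J$ hold on $\mathcal O$ exactly under condition 1. Given condition 1, the maximum of $R_k+R_l$ is $c_{kl}$, which yields condition 2.

Under the chains of length at most two, the largest sum rate is $\bar c$. Indeed, by linear programming duality it is the least cost of a fractional cover of $\{1,2,3\}$ by singletons and pairs. The extreme covers are integral, or put weight $\frac12$ on each pair. The integral covers omitted from $\bar c$ are no cheaper, because $c_l\le c_{kl}\le c_k+c_l$. Each chain of length three adds the bound $c(j,\{1,2,3\})$ for its head $j$. This yields condition 3. ■

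For example, take $P_1=P_2=P_3=1$ and

$$[a_{jk}]=\begin{bmatrix}1&1.1&1.21\\1.5&1&1.1\\1.5&1.5&1\end{bmatrix}.$$

Only receiver 1 satisfies a product identity, whereas the Gaussian conditions in [1] require one at every receiver. Theorem 2 gives the capacity region:

$$R_k\le\tfrac12\log2,\qquad R_1+R_2\le\tfrac12\log3.21,\qquad R_2+R_3\le\tfrac12\log3.21,$$

$$R_1+R_3\le\tfrac12\log3.4641,\qquad R_1+R_2+R_3\le\tfrac12\log4.6741.$$

Small changes of the three gains below the diagonal leave this region unchanged. In contrast, every sufficiently small nonzero change of $a_{13}$ alone makes joint decoding strictly suboptimal.

## V. THE K-USER CIC

Fix a gain matrix. Call a power vector *exceptional* if there are a set $S$ with $|S|\ge4$ and distinct $i,j\in S$ such that $S\subseteq N_i\cap N_j$ and

$$\sum_{k\in S}g_{ik}P_k=\sum_{k\in S}g_{jk}P_k,\qquad\text{while } g_{ik}\ne g_{jk}\text{ for some }k\in S\setminus\{i,j\}. \tag{20}$$

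The exceptional vectors lie on finitely many hyperplanes through the origin. There are none if every receiver hears at most three transmitters. There are also none if all nonzero cross gains have the same magnitude.

**The exact strong interference regime for the K-user Gaussian channel**

***Theorem 3)*** *Consider (1) with any $K$ and any real gain matrix. If $\mathcal O=\mathcal J$, then $\mathcal C=\mathcal J$. If the power vector is not exceptional, then*

$$\mathcal C=\mathcal J\iff\mathcal O=\mathcal J. \tag{21}$$

*Proof of Theorem 3)* Sufficiency follows from Corollary 1. Suppose $\mathcal O\ne\mathcal J$. As in Theorem 2, we may assume that every nonzero gain has magnitude at least one. It remains to verify the hypothesis of Lemma 5(b). It is vacuous if $B=\emptyset$, and it follows from the Claim if $|S|=3$.

Let $|S|\ge4$, and take any $j\in B'$. For $i\in B'$ and $k\in S\setminus\{i,j\}$ we have $g_{ik}=g_{jk}$, because the powers are not exceptional. Also $g_{ii}=1\le g_{ji}$. Hence $g_{ik}\le g_{jk}$ for all $k\in S\setminus\{j\}$. By (10), there is a $\nu$ with $\max_{k\in S}g_{jk}<\nu<\Gamma$. It satisfies (11). ■

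The right side of (21) can be checked by maximizing each $R(S)$ over the polytope (6).

To compare the size of this regime with (2), fix the powers and choose $b_2,\dots,b_K$ of magnitude at least one. Put $a_{jk}=b_{j+1}\cdots b_k$ for $j<k$. Choose the gains below the diagonal freely, subject to $g_{jk}P_k\ge\sum_lg_{1l}P_l$.

Every increasing sequence is then a chain. If $j\le\min S$, then $c(j,S)\ge c(\min S,S)$ term by term. If $j>\min S$, the same inequality follows from the size of $g_{j,\min S}$. Therefore

$$\mathcal C=\mathcal J=\{R\ge0:\ R(S)\le c(\min S,S)\ \text{ for all } S\ne\emptyset\}. \tag{22}$$

This family has $(K-1)(K+2)/2$ free gains. When all $b_k=1$, (22) is a Gaussian multiple-access region, whose $2^K-1$ bounds are all irredundant. They remain so when the $b_k$ are near one.

***Remark 2)*** A receiver is not required to decode the other messages correctly. So the region $\mathcal J'$, which keeps only the constraints of (4) with $j\in S$, is also achievable. For nonexceptional powers, $\mathcal C=\mathcal J'$ is again equivalent to $\mathcal O=\mathcal J$. Sufficiency is clear. For necessity, suppose $\mathcal O\ne\mathcal J$ and consider three cases.

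- If $0<|a_{jk}|<1$ for some link, time division with power control achieves $R_j+R_k=\frac12\log(1+P_j+P_k)>c(j,\{j,k\})$.
- If there is no such link and $B\ne\emptyset$, the point given by Lemma 5 already lies outside $\mathcal J'$.
- Otherwise $c^*$ is attained at some $i\notin S$. Give user $i$ the rate $r=\frac12\log(1+P_i/\Gamma)$, which it achieves by treating the Gaussian codewords of $S$ as noise. For $k\in S$ with $i\in N_k$, and nonempty $A\subseteq S\cap N_k$,
$$e^{2R^\circ(A)+2r}\le e^{2R^\circ(A)}+P_i<e^{2c(k,A\cup\{i\})}.$$
Also $r<c(k,\{i\})$. So the receivers in $S$ can decode everything they hear at rates $((1+\delta)R^\circ,r)$ for small $\delta>0$. This point violates the constraint $(i,S\cup\{i\})$.

Conditions (2) do not involve the powers. The next theorem gives the largest regime of that kind, with no exceptional cases.

***Theorem 4)*** *A real gain matrix has $\mathcal C=\mathcal J$ for all positive powers if and only if the following holds. For every $j$ and every nonempty $S\subseteq N_j$, the vector $(g_{jk})_{k\in S}$ dominates, coordinate by coordinate, a convex combination of the vectors $(g_{ik})_{k\in S}$, where $i$ ranges over the heads of chains on $S$.*

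*Proof of Theorem 4)* Under the condition, for any powers some head $i$ has $c(i,S)\le c(j,S)$. Hence $\mathcal O=\mathcal J$.

Suppose the condition fails for $(j,S)$. By separation, there is a $P\ge0$ with $\sum_{k\in S}g_{jk}P_k<\sum_{k\in S}g_{ik}P_k$ for every head $i$. This requirement is vacuous if $S$ carries no chain. Perturb $P$ to be positive and nonexceptional. Then $tP$ is nonexceptional for all $t>0$.

At powers $tP$, put $R_k=(c(j,S)+\delta)/|S|$ on $S$ and $R_k=0$ elsewhere. Choose $\delta\in(0,1)$ small enough that the bounds of all chains on $S$ hold. The bound of a chain on a nonempty $A\subsetneq S$ is $\frac12\log t+O(1)$, whereas $R(A)=\frac{|A|}{2|S|}\log t+O(1)$. For large $t$, Remark 1 therefore gives $R\in\mathcal O\setminus\mathcal J$. By Theorem 3, $\mathcal C\ne\mathcal J$. ■

***Corollary 2)*** *Let $K\ge2$ and $|a_{jk}|>1$ for all $j\ne k$. Then $\mathcal C=\mathcal J$ for all positive powers if and only if (2) holds after a relabeling of the users.*

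*Proof of Corollary 2)* Apply Theorem 4 with $S=\{1,\dots,K\}$ and look at coordinate $j$. Since $g_{jj}=1<g_{ij}$ for $i\ne j$, receiver $j$ must itself head a chain on $S$. Let $\pi(j)$ be the second element of that chain. Then

$$a_{jl}=a_{j,\pi(j)}\,a_{\pi(j),l}\qquad(l\ne j).$$

Suppose a cycle of the map $\pi$ omits some user $l$. Multiplying these identities around the cycle gives $\prod_ja_{j,\pi(j)}=1$, which is impossible. So $\pi$ is a single $K$-cycle, and this is (2).

Conversely, under (2) each sequence $(j,j-1,\dots,j-K+1)$ is a chain. Remark 1 then gives the condition of Theorem 4. ■

We close with the sufficient condition that Lemma 1 gives for general discrete channels.

***Theorem 5)*** *Consider a discrete memoryless K-user CIC. Suppose that, for every input law $p=P_Q\prod_kP_{X_k|Q}$, each $R\ge0$ satisfying $R(S)\le c_p(j,S)$ for all forced pairs lies in $\mathcal J(p)$. Then $\mathcal C=\mathcal J$. The hypothesis holds in the regime [1, (48)].*

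*Proof of Theorem 5)* Let $R$ be achievable. By Lemma 1, there are $\epsilon_n\to0$ such that the vector with entries $\max(R_k-\epsilon_n,0)$ obeys all forced constraints for $p_n$. It lies in $\mathcal J(p_n)$, so $R\in\mathcal J$.

The conditions [1, (48)] are the inequalities of rule (M), from receiver $j-1$ to receiver $j$, on the set of all users except $j$. By [1, Corollary 1], they pass to every subset not containing $j$.

We show by induction on $|S|$ that every pair is then forced. If $j\in S$, apply (E) with $k=j$. If $j\notin S$, start from the first of $j-1,j-2,\dots$ that lies in $S$, and apply (M) repeatedly until reaching $j$. ■
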